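# Phase estimation with few ancillas and no partial measurements: constructions and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qubits are scarce on early quantum computers, and phase estimation to precision $\epsilon$ usually spends about $\log(1/\epsilon)$ of them on a readout register. One ancilla suffices if it can be measured and reset during the computation. Rennela, Brand, Laarman and Dunjko asked what the same saving costs on a device that can only be measured in full. We study this question in the query model, at constant error.

For one copy of the input state and one run with $a\ge1$ ancillas, we show that the optimal worst-case probability of obtaining an accurate estimate is $\Theta(\min\{1,2^a/L\})$. Here $L$ is a promised bound on the normalized resolvent trace near the eigenphases of the input, $2\le L\le1/\epsilon$, and the system has dimension at least $1/\epsilon$. Our algorithm makes $O(1/\epsilon)$ queries on average and overwrites the input state. The lower bound holds for any number of queries. In particular, constantly many ancillas suffice for states of bounded-degree local Hamiltonians whose energy density lies a constant below the mean, down to exponentially small $\epsilon$.

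We then drop the promise, and assume instead that the unitary and a circuit preparing the input can both be applied and inverted. Several runs with one ancilla then sample from the output distribution of textbook phase estimation with $O(1/\epsilon)$ queries in total, at the price of $\epsilon^{-1/2-o(1)}$ state preparations.

## 1 Introduction

On a small quantum computer, every qubit used for bookkeeping is lost to the problem instance. This makes it worthwhile to find the exact space requirements of standard subroutines, among them quantum phase estimation (QPE).

In their study of hybrid tree search, Rennela, Brand, Laarman and Dunjko [1] reduced the ancilla count of $t$-bit QPE from $t$ to $\lceil\log t\rceil+1$, in the special case where one only tests whether the phase is zero [1, App. B.2]. Reading out the phase is a different matter. It can be done with one ancilla if that ancilla is measured and reset while the system stays coherent [2]. They asked whether it can also be done when every measurement acts on the entire device, without a polylogarithmic increase in cost [1, Sec. 5.2].

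The difficulty arises when the input is a superposition of many eigenvectors. A run that measures one bit of the phase destroys the state, and the next run sees a different eigenphase. It therefore seems that all $t$ bits must be stored at once, in $t$ ancillas.

We show that the bits can be stored in the system register itself, and we determine when there is room for them. Our results are the following; all asymptotic statements are at constant error.

- We give a single-run algorithm with $a\ge1$ ancillas and $O(1/\epsilon)$ expected queries. Under a promise that a measure of spectral crowding is at most $L$, it returns an estimate with probability $\Omega(\min\{1,2^a/L\})$, and it reports when it has none (Theorem 3.2).
- We show that no single-run procedure does better by more than a constant factor, whatever its number of queries, for $2\le L\le1/\epsilon$ and dimension at least $1/\epsilon$ (Theorem 3.3). In this range, $\log L\pm O(1)$ ancillas are necessary and sufficient.
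- We verify the promise with constant $L$ for evenly spread spectra, and at low energy density for local Hamiltonians (Section 4).
- For arbitrary unitaries, given inverse queries and an invertible state preparation, we simulate $t$-bit QPE with one ancilla, several runs and $O(2^t)$ queries (Theorem 5.1). Thus the question of [1] has a positive answer when cost is measured in queries. The simulation uses $2^{t/2+o(t)}$ state preparations.

Section 2 fixes the model and reviews earlier methods. Section 3 treats a single run, and Section 4 gives examples. Section 5 treats arbitrary unitaries, and Section 6 discusses what remains open. The longer estimates are in the appendices.

## 2 Background

### 2.1 Phase estimation

Let $U$ be a unitary on $n$ qubits, called the *system*. We put $d=2^n$ and $\operatorname{tr}=\operatorname{Tr}/d$. Phases are taken modulo $2\pi$, and $|\theta-\theta'|$ denotes distance on the circle. Logarithms are to base 2.

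A state $\psi$ defines a distribution $\mu$ on the eigenphases of $U$, which gives $\theta$ the squared norm of the projection of $\psi$ onto the $e^{i\theta}$-eigenspace. An estimate $\hat\theta$ is **$(\epsilon,\delta)$-accurate** if it can be coupled with $\theta\sim\mu$ so that $\Pr[|\hat\theta-\theta|>\epsilon]\le\delta$.

A *query* is an application of controlled-$U$, or of its inverse where this is allowed. At constant error, $\Omega(1/\epsilon)$ queries are necessary [3].

Textbook QPE [4] with $M=2^t$ outcomes returns $b\in\frac{2\pi}{M}\mathbb Z$ with probability $\|p_{M,b}(U)\psi\|^2$, where
$$p_{M,b}(u)=\frac1M\sum_{k=0}^{M-1}(e^{-ib}u)^k. \tag{1}$$
On the unit circle, $\sum_b|p_{M,b}|^2=1$.

### 2.2 Devices without partial measurements

A *run* applies a unitary circuit and then measures every qubit. A (non-adaptive) QuNet [1] is a classical randomized computation that can request runs, and can choose each circuit using earlier outcomes.

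A **single-run procedure with $a$ ancillas** tosses coins. These determine a query circuit on $n+a$ qubits, and a decoding map that sends each measurement outcome to a phase or to "abort". The circuit is applied once to $|0^a\rangle|\psi\rangle$. Neither the circuit nor the decoding map knows $U$ or $\psi$.

### 2.3 Tools

We allow arbitrary one- and two-qubit gates. A one-qubit gate with $k$ controls can be built from $O(k^2)$ of them without ancillas [5]. We use three further results.

**Fact 2.1 (quantum signal processing [6]).** Let $p$ be a polynomial of degree $D$ with $|p|\le1$ on the unit circle. There is a circuit $V$ with one ancilla, made of $D$ queries and one-qubit gates on the ancilla, such that $\langle0|V|0\rangle=p(U)$.

**Fact 2.2 (fixed-point amplitude amplification [7]).** Let $W$ be a unitary, $\Pi$ a projector, and $\alpha,\xi\in(0,1]$. Suppose that $\|\Pi W|0\rangle\|\ge\alpha$. Then $O(\alpha^{-1}\log(2/\xi))$ uses of $W^{\pm1}$ map $|0\rangle$ to within $\xi$ of $\Pi W|0\rangle/\|\Pi W|0\rangle\|$, up to a global phase. The only other gates have the form $e^{i\vartheta\Pi}$ or $e^{i\vartheta|0\rangle\langle0|}$, with angles that depend only on $\alpha$ and $\xi$.

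**Fact 2.3 (Clifford 2-design [8]).** For a uniformly random Clifford unitary $C$, a basis state $|x\rangle$ and any matrix $B$,
$$\mathbb E\,|\langle x|CBC^\dagger|x\rangle|^2=\frac{|\operatorname{Tr}B|^2+\operatorname{Tr}B^\dagger B}{d(d+1)}.$$
Every Clifford unitary has an ancilla-free circuit of $O(n^2)$ gates [9].

### 2.4 Limitations of existing single-ancilla methods

Fact 2.1, applied to $p_{M,0}$, already performs the zero-phase test of [1] with one ancilla. If $\psi$ is an eigenvector, repeated one-ancilla experiments also read out its phase with $O(1/\epsilon)$ queries [10, 11].

For superpositions, one-ancilla methods reconstruct the spectrum from many Hadamard tests [12, 13, 14], or filter the state and amplify the result [15]. Their cost grows polynomially in the inverse weight of the eigenphase sought. When $\mu$ is spread over the circle, an interval of length $\epsilon$ has weight about $\epsilon$. Filtering onto such an interval and amplifying then takes about $\epsilon^{-3/2}$ queries.

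Fisher-information lower bounds are known for circuits that keep the eigenvector weights fixed [16]. Our circuits do not keep them fixed. Finally, no black-box compiler can remove measurements from all computations while preserving both time and space [17], so a solution has to exploit the structure of QPE.

## 3 Phase estimation in a single run

### 3.1 Spectral crowding and the potential for saving ancillas

A measurement of $n+a$ qubits has $2^ad$ outcomes, to be shared among about $1/\epsilon$ distinct estimates. Orthogonal eigenvectors with the same phase need as many outcomes as there are vectors. This suggests that extra qubits are needed only where the eigenvalues are crowded.

**Definition 3.1 (crowding).** Let
$$\Lambda_\epsilon(U,\theta)=\left|\operatorname{tr}\,\bigl(1-(1-\epsilon)e^{-i\theta}U\bigr)^{-1}\right|.$$
The pair $(U,\psi)$ has *crowding at most $L$* if $\Lambda_\epsilon(U,\theta)\le L$ for every $\theta$ in the support of $\mu$.

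Up to an affine change, the real part of this trace is the density of eigenphases near $\theta$, smoothed at scale $\epsilon$. We always have $\Lambda_\epsilon\le1/\epsilon$, so $L=1/\epsilon$ is the case without a promise.

### 3.2 A tight criterion

**Theorem 3.2.** Let $0<\epsilon\le\frac12$, $0<\delta\le\frac14$, $L\ge1$ and $a\ge1$, and put
$$\kappa=\min\{1/\delta,\ 10^{-5}\delta^3\,2^a/L\}.$$
There is a single-run procedure with $a$ ancillas that makes $100/(\delta^2\epsilon)$ queries on average, and uses $O(n^2+a^2)$ other gates per query. It needs no inverse queries. On every pair $(U,\psi)$ of crowding at most $L$:

1. it returns an estimate with probability at least $(1-\delta)\kappa/(1+\kappa)$;
2. conditioned on being returned, the estimate is $(\epsilon,\delta)$-accurate.

With $a=\log L+O(\log(1/\delta))$, the procedure aborts with probability at most $2\delta$. With $a=1$ and constant $\delta$, repeating it until it returns takes $O(L)$ copies of $\psi$ and $O(L/\epsilon)$ queries on average.

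**Theorem 3.3.** Let $2\le L\le1/\epsilon$ and $d\ge1/\epsilon$. Consider any single-run procedure with $a$ ancillas and any number of queries, including inverse queries. There is a pair $(U,\psi)$ of crowding at most $L$, with $U\psi=e^{i\theta}\psi$, on which it returns a phase within $\epsilon$ of $\theta$ with probability at most $2^{a+1}/L$.

*Proof.* Let $r=\lfloor\epsilon d(L-1)\rfloor$. Since $1\le\epsilon d(L-1)\le d$, we have $\epsilon dL/4\le r\le d$. Fix a projector $P$ of rank $r$, and let $U_\theta=e^{i\theta}(2P-1)$. Then
$$\Lambda_\epsilon(U_\theta,\theta)=\frac r{d\epsilon}+\frac{d-r}{d(2-\epsilon)}\le L.$$

Choose $\theta$ uniformly, and choose $\psi$ uniformly from an orthonormal basis of the range of $P$. Fix the coins of the procedure. For each $\theta$, the circuit maps the $r$ possible inputs to orthonormal states. Their success probabilities therefore sum to at most the number of outcomes decoded to within $\epsilon$ of $\theta$.

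On average over $\theta$, this number is at most $2^ad\epsilon/\pi$. Hence the average success probability is at most $2^ad\epsilon/(\pi r)\le2^{a+1}/L$. Averaging over the coins completes the proof. ∎

Taking $L=1/\epsilon$ shows that, without a promise, a single run needs the $\log(1/\epsilon)-O(1)$ ancillas of textbook QPE. The rest of this section proves Theorem 3.2.

### 3.3 The algorithm

We call one ancilla the *flag* and the other $a-1$ the *spare* ancillas. While the flag is 0, the system evolves under $U$. While it is 1, the remaining qubits evolve under a known diagonal unitary $Z$. A weak coupling between the two sectors lets the state leak into those basis states whose $Z$-phase is close to its eigenphase. A final measurement identifies the basis state, and hence the phase.

This is the mechanism behind Fermi's golden rule. Resonant transitions were used for probe-qubit spectroscopy in [18], where each experiment tests one frequency. Here all frequencies are available at once, as basis states of the system register.

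Set
$$\eta=\frac{\delta^2\epsilon}{100},\qquad\gamma=\kappa\eta,\qquad\lambda=\sqrt{1-\eta},\qquad c=\sqrt{1-\gamma},\qquad s=\sqrt\gamma,\qquad q=2^{1-a}.$$
A *label* $y\in\{0,1\}^{n+a-1}$ is a basis state of the spare ancillas and the system.

> **Algorithm 1.**
>
> 1. Draw a uniformly random Clifford unitary $C$ on the system, independent uniform angles $\varphi_0,\dots,\varphi_{n+a-1}$, and an integer $T\ge1$ with $\Pr[T=k]=\eta\lambda^{2(k-1)}$. Put $\varphi(y)=\varphi_0+\sum_{i\ge1}\varphi_iy_i$ and $Z|y\rangle=e^{i\varphi(y)}|y\rangle$.
> 2. Prepare $|0\rangle\otimes|+\rangle^{\otimes(a-1)}\otimes C|\psi\rangle$.
> 3. Repeat the following step $T$ times.
>    - Controlled on the spare ancillas being in $|+\rangle^{\otimes(a-1)}$, rotate the flag by $|0\rangle\mapsto c|0\rangle+s|1\rangle$, $|1\rangle\mapsto c|1\rangle-s|0\rangle$.
>    - Controlled on the flag, apply $\tilde U=CUC^\dagger$ to the system (flag 0), or $Z$ to the label (flag 1).
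> 4. Measure all qubits. If the flag is 1 and the label is $y$, return $\varphi(y)$. Otherwise abort.

The operator $Z$ is a product of one-qubit phase gates. Each step therefore costs one query and $O(n^2+a^2)$ gates, and $\mathbb E\,T=1/\eta$.

### 3.4 Averaging over the random angles

The coupling acts for too long for first-order perturbation theory to suffice. Instead we compute a conditional mean of each amplitude exactly, and use it to bound probabilities from below. Exact averaging of this kind goes back to Lloyd's model of disorder [19]. The convexity argument that lets us use so few random angles is in the spirit of Behrend [20].

Let $R$ be the isometry $u\mapsto|+\rangle^{\otimes(a-1)}\otimes u$. After $k$ steps the state has the form $|0\rangle Ru_k+|1\rangle v_k$, where $u_0=C\psi$, $v_0=0$, and
$$\begin{aligned}u_{k+1}&=\tilde U\,(cu_k-sR^\dagger v_k),\\ v_{k+1}&=Z\,\bigl(sRu_k+v_k-(1-c)RR^\dagger v_k\bigr).\end{aligned}\tag{2}$$

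**Lemma 3.4.** Fix $C$ and a label $y$. For $|z|=1$, let $\beta_k(z)$ be the value of $\langle y|v_k\rangle$ when $Z$ is replaced by $z|y\rangle\langle y|$ in (2). Taking expectations over the angles,
$$\mathbb E\bigl[\langle y|v_k\rangle\bigm|\varphi(y)\bigr]=\beta_k(e^{i\varphi(y)}),\qquad\mathbb E\,u_k=c^k\tilde U^kC\psi.$$

*Proof.* Expand each occurrence of $Z$ as $\sum_{y'}e^{i\varphi(y')}|y'\rangle\langle y'|$. Every resulting term depends on the angles only through a factor $\exp\bigl(i\sum_{j=1}^\ell\varphi(y^{(j)})\bigr)$, where $y^{(1)},\dots,y^{(\ell)}$ are the labels it visits. We have
$$\sum_{j=1}^\ell\varphi(y^{(j)})=\ell\,\varphi(y)+\sum_{i\ge1}\varphi_i\sum_{j=1}^\ell\bigl(y^{(j)}_i-y_i\bigr).$$
The variables $\varphi(y),\varphi_1,\dots,\varphi_{n+a-1}$ are independent and uniform. So the factor has conditional mean zero unless every inner sum vanishes.

For fixed $i$, the differences $y_i^{(j)}-y_i$ are all nonnegative if $y_i=0$, and all nonpositive if $y_i=1$. The inner sums therefore vanish only if every $y^{(j)}$ equals $y$. The surviving terms are exactly those of $\beta_k$.

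For the second identity, averaging over $\varphi_0$ removes all terms with $\ell\ge1$. This amounts to setting $Z=0$ in (2). ∎

For $|\zeta|<1$, let $P_\zeta$ be the Poisson distribution on the circle, that is, the probability distribution with density $(1-|\zeta|^2)/|1-\zeta e^{i\alpha}|^2$ with respect to $d\alpha/2\pi$. We compare Algorithm 1 with the following *reference experiment*.

1. Draw $\theta\sim\mu$.
2. Draw $\omega$ with $\theta-\omega\sim P_{c\lambda}$. Put $w=\lambda e^{-i\omega}$, $f=(1-cwU)^{-1}\psi$ and $B=(1+wU)(1-cwU)^{-1}$.
3. Draw $C$ uniformly, and then $x\in\{0,1\}^n$ with probability $|\langle x|C|f\rangle|^2/\|f\|^2$. Put
$$m=1-q(1-c)\langle x|CBC^\dagger|x\rangle. \tag{3}$$
4. Draw $\hat\theta$ with $\hat\theta-\omega\sim P_{\lambda m}$. Put $\Omega=\eta/(1-\lambda^2|m|^2)$.

The identity $1-(1-c)\frac{1+u}{1-cu}=\frac{c-u}{1-cu}$ shows that $m$ is a convex combination of points of the closed unit disc. Hence $|m|\le1$, the last step is well defined, and $0<\Omega\le1$.

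**Lemma 3.5.** Let $p_0=\gamma/(1-c^2\lambda^2)$. Algorithm 1 returns an estimate with probability at most $p_0$. Moreover, for every measurable set $S$ of phases,
$$\Pr[\text{Algorithm 1 returns an estimate in }S]\ \ge\ p_0\,\mathbb E\bigl[\Omega\cdot\mathbf 1(\hat\theta\in S)\bigr].$$

*Proof.* By Lemma 3.4 and Jensen's inequality, the probability of aborting is
$$\mathbb E\|u_T\|^2\ \ge\ \mathbb E\,c^{2T}=\frac{\eta c^2}{1-c^2\lambda^2}=1-p_0.$$

For the second claim, fix $C$ and a label $y$ whose system part is $x$, so that $R^\dagger|y\rangle=\sqrt q\,|x\rangle$. With $Z$ replaced by $z|y\rangle\langle y|$, the recursion (2) becomes
$$\begin{aligned}u_{k+1}&=\tilde U\bigl(cu_k-s\sqrt q\,\beta_k|x\rangle\bigr),\\ \beta_{k+1}&=z\bigl(s\sqrt q\,\langle x|u_k\rangle+(1-(1-c)q)\beta_k\bigr).\end{aligned}$$
This evolution is a contraction, so the series $u(w)=\sum_kw^ku_k$ and $\beta(w)=\sum_kw^k\beta_k$ converge for $|w|<1$. The first equation gives
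$$u(w)=(1-cw\tilde U)^{-1}\bigl(C\psi-s\sqrt q\,w\beta(w)\,\tilde U|x\rangle\bigr).$$
Substitute this into the second equation and use $(1-c)+\frac{s^2u}{1-cu}=(1-c)\frac{1+u}{1-cu}$. With $f$ and $m$ defined from $w$ as above, we obtain
$$\beta(w)=\frac{wz\,s\sqrt q\,\langle x|C|f\rangle}{1-wzm}.$$
Parseval's identity on the circle $w=\lambda e^{-i\omega}$ now yields
$$\mathbb E_T|\beta_T(e^{i\phi})|^2=\eta\gamma q\int\frac{d\omega}{2\pi}\,\frac{|\langle x|C|f\rangle|^2}{|1-\lambda me^{i(\phi-\omega)}|^2}.$$

By Lemma 3.4 and the conditional Jensen inequality, this is a lower bound on the probability of measuring flag 1 and label $y$, given $C$ and $\varphi(y)=\phi$. The angle $\varphi(y)$ is uniform, and $1/q$ labels share each $x$. The probability of returning an estimate in $S$ is therefore at least
$$\eta\gamma\ \mathbb E_C\int\frac{d\omega}{2\pi}\sum_x|\langle x|C|f\rangle|^2\int_S\frac{d\phi}{2\pi}\,\frac1{|1-\lambda me^{i(\phi-\omega)}|^2}. \tag{4}$$

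In the reference experiment, $\omega$ has density $(1-c^2\lambda^2)\|f\|^2$. Given $\omega$, $C$ and $x$, the density of $\hat\theta$ is the last integrand of (4) multiplied by $1-\lambda^2|m|^2$. Thus (4) equals $p_0\,\mathbb E[\Omega\cdot\mathbf 1(\hat\theta\in S)]$. ∎

### 3.5 Proof of Theorem 3.2

We use two estimates, proved in Appendix A.

**Lemma 3.6.** If $\alpha\sim P_\zeta$ and $\tau>0$, then $\Pr[|\alpha|>\tau]\le2\pi|1-\zeta|/\tau$.

**Lemma 3.7.** Suppose that $\theta$ is an eigenphase with $\Lambda_\epsilon(U,\theta)\le L$, and that $|\theta-\omega|\le\epsilon/2$. Then, in the reference experiment,
$$\mathbb E\bigl[\,|1-m|\bigm|\theta,\omega\bigr]\le100\,q\gamma L\,\epsilon/\eta.$$

Let $E$ be the event $|\theta-\omega|\le\epsilon/2$. Since $1-c\lambda\le\gamma+\eta\le2\eta/\delta$, Lemma 3.6 gives $\Pr[\text{not }E]\le8\pi\eta/(\delta\epsilon)$.

Given $\theta,\omega,C$ and $x$, the same lemma bounds the probability that $|\hat\theta-\omega|>\epsilon/2$ by $4\pi(\eta+|1-m|)/\epsilon$. Also, $1-\lambda^2|m|^2\le\eta+2|1-m|$, so that $1-\Omega\le2|1-m|/\eta$. Applying Lemma 3.7 on $E$, we find
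$$\begin{aligned}1-\mathbb E\bigl[\Omega\cdot\mathbf 1(|\hat\theta-\theta|\le\epsilon)\bigr]&\le\frac{8\pi\eta}{\delta\epsilon}+\frac{4\pi\eta}\epsilon+\Bigl(\frac{4\pi}\epsilon+\frac2\eta\Bigr)\frac{100\,q\gamma L\epsilon}{\eta}\\&\le0.3\,\delta+\frac{6\cdot10^4\,\kappa L}{2^a\delta^2}\ \le\ \delta.\end{aligned}\tag{5}$$
The second line uses $\epsilon/\eta=100/\delta^2$ and $4\pi/\epsilon\le1/\eta$.

By Lemma 3.5 and (5), an estimate is returned with probability at least $(1-\delta)p_0$. Since $p_0\ge\gamma/(\gamma+\eta)=\kappa/(1+\kappa)$, this proves the first claim.

For the second claim, weight the law of $(\theta,\hat\theta)$ in the reference experiment by $\Omega\cdot\mathbf 1(|\hat\theta-\theta|\le\epsilon)$. The resulting measure has mass at least $1-\delta$ and is supported on pairs at distance at most $\epsilon$. Its first marginal is at most $\mu$. By both parts of Lemma 3.5, its second marginal is at most the law of the algorithm's estimate conditioned on not aborting. Coupling the two remainders arbitrarily gives the required coupling. ∎

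## 4 Unitaries with little crowding

We use the inequality
$$|1-\rho e^{i\alpha}|\ge(1+\rho)\,|\sin(\alpha/2)|\ge|\alpha|/\pi\qquad(0\le\rho\le1,\ |\alpha|\le\pi). \tag{6}$$
It shows that an eigenphase at distance $\alpha$ from $\theta$ contributes at most $d^{-1}\min\{1/\epsilon,\pi/\alpha\}$ to $\Lambda_\epsilon(U,\theta)$.

### 4.1 Evenly spread spectra

Suppose that the eigenvalues of $U$ are the $d$-th roots of unity, with an arbitrary unknown eigenbasis, and that $d\ge1/\epsilon$. Then $\operatorname{tr}(1-\zeta U)^{-1}=1/(1-\zeta^d)$, so $\Lambda_\epsilon\le1/(1-e^{-1})<2$. Theorem 3.2 applies with $L=2$ to every input state.

More generally, suppose that every arc of length $\epsilon$ contains at most $D\epsilon d$ eigenphases. Summing (6) over such arcs gives $\Lambda_\epsilon=O(D\log(1/\epsilon))$. Hence $\log D+\log\log(1/\epsilon)+O(1)$ ancillas suffice at constant error.

### 4.2 Local Hamiltonians at low energy

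Let $H=\sum_{k=1}^Nh_k$, where each $h_k$ is Hermitian and traceless, with $\|h_k\|\le1$. Assume that the terms can be split into $\chi$ groups, within each of which their supports are disjoint. For Hamiltonians of bounded locality and bounded degree, $\chi$ is a constant.

**Corollary 4.1.** Let $U=e^{iH/N}$, let $0<\Delta\le\frac12$, and let $\psi$ be supported on energies at most $-2\Delta N$. If
$$\exp\bigl(-\Delta^2N/(2\chi^2)\bigr)\le\epsilon\le\tfrac12,$$
then $(U,\psi)$ has crowding at most $1+\pi/\Delta$. Consequently, a single run with $\log(1/\Delta)+O(1)$ ancillas and $O(1/\epsilon)$ expected queries estimates the phase to precision $\epsilon$, with any fixed error probability.

*Proof.* Let $H_g$ be the sum of the terms in group $g$. For $\beta>0$, convexity of the trace exponential gives
$$\operatorname{tr}e^{-\beta H}\le\frac1\chi\sum_g\operatorname{tr}e^{-\beta\chi H_g}\le(\cosh\beta\chi)^N\le e^{\beta^2\chi^2N/2}.$$
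The middle inequality holds because the normalized trace factorizes within a group, and $\operatorname{tr}e^{-\beta\chi h_k}\le\cosh\beta\chi$.

Take $\beta=\Delta/\chi^2$. By Markov's inequality, the fraction of energies at most $-\Delta N$ is at most $e^{-\Delta^2N/(2\chi^2)}\le\epsilon$. These contribute at most 1 to $\Lambda_\epsilon(U,\theta)$. For $\theta$ in the support of $\mu$, all other eigenphases are at distance at least $\Delta$ from $\theta$, so by (6) they contribute at most $\pi/\Delta$. ∎

No spectral gap is assumed, and $\psi$ may be spread over exponentially many eigenvectors.

## 5 Arbitrary unitaries with one ancilla

Theorem 3.3 rules out a single run for general $U$. We now allow several runs, and assume a circuit $A$ on the system with $A|0^n\rangle=\psi$.

**Theorem 5.1.** Fix $\delta>0$. There is a QuNet on $n+1$ qubits which, for every $U$ and $A$, samples from the output distribution of $t$-bit textbook QPE on $\psi=A|0^n\rangle$, up to total variation distance $\delta$. Over all its runs, it makes $O(2^t)$ queries to controlled-$U^{\pm1}$ and $2^{t/2+O(\sqrt t\log t)}$ calls to $A^{\pm1}$. The constants depend only on $\delta$.

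The QuNet simulates a sequence of phase measurements of increasing precision. It remembers their outcomes classically, and each run rebuilds the post-measurement state by amplitude amplification.

Amplifying in one step would cost about $2^{3t/2}$ queries, so we amplify one precision level at a time. A level that is coarser than the target by a factor $F$ is then called about $\sqrt F$ times, and each call is cheaper by a factor $F$. The total cost is dominated by the finest levels.

Such recursive amplification was used by Aaronson and Ambainis [21] and by Ambainis [22]. To run it with one ancilla, we amplify each level accurately enough that the ancilla can be reused by the next. The proof is in Appendix B.

## 6 Discussion

### 6.1 Potential for further savings

When only the density of eigenphases is bounded, Section 4.1 incurs an additional $\log\log(1/\epsilon)$ ancillas. This term comes from the imaginary part of the resolvent trace, which shifts the resonance in Algorithm 1. We do not know whether another algorithm avoids it with $O(1/\epsilon)$ queries.

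We also do not know whether the number of state preparations in Theorem 5.1 is necessary. Theorem 3.3 does not settle this, because with several runs the decoding can depend on what earlier runs revealed about $U$.

### 6.2 Limitations

Algorithm 1 returns an eigenphase but does not leave the eigenvector behind, so it cannot replace QPE as a method of state preparation. Both algorithms assume noiseless gates, and we have not optimized their constants or their dependence on $\delta$. Our results do not change the hybrid running times in [1], since quantum backtracking needs only the zero-phase test.

## Appendix A: Estimates for the reference experiment

### A.1 Proof of Lemma 3.6

If $|1-\zeta|>\tau/\pi$, the claimed bound exceeds 1. Otherwise, for $\tau<|\alpha|\le\pi$,
$$|1-\zeta e^{i\alpha}|\ge|1-e^{i\alpha}|-|1-\zeta|\ge\frac{2|\alpha|}\pi-\frac\tau\pi\ge\frac{|\alpha|}\pi.$$
Since $1-|\zeta|^2\le2|1-\zeta|$, the tail probability is at most
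$$\frac1\pi\int_\tau^\infty\frac{2\pi^2|1-\zeta|}{\alpha^2}\,d\alpha=\frac{2\pi|1-\zeta|}\tau.\qquad∎$$

### A.2 Proof of Lemma 3.7

Put $\sigma=\epsilon/\eta\ge1$, $\zeta=(1-\epsilon)e^{-i\theta}$ and $\zeta'=cw$. Let $e_1,\dots,e_d$ be the eigenvalues of $U$, and put
$$g_j=(1-\zeta e_j)^{-1},\qquad g_j'=(1-\zeta'e_j)^{-1}.$$

We have $2\operatorname{Re}g_j-1=(1-|\zeta|^2)|g_j|^2\ge\epsilon|g_j|^2$. In particular, every $g_j$ has positive real part. Since $\theta$ is an eigenphase, some $g_j$ equals $1/\epsilon$. The hypothesis $|d^{-1}\sum_jg_j|\le L$ therefore gives
$$\frac1d\sum_j|g_j|^2\le\frac{2L}\epsilon,\qquad\frac1{d\epsilon}\le L. \tag{7}$$

Because $1-c\lambda\le\epsilon$ and $|\theta-\omega|\le\epsilon/2$, we have $|\zeta-\zeta'|\le2\epsilon$. Hence $|g'_j-g_j|\le2\epsilon|g_j||g'_j|$. Also $|g'_j|\le1/(1-\lambda)\le2/\eta$, so
$$|g'_j|\le(1+4\sigma)|g_j|\le5\sigma|g_j|.$$
Together with (7), this gives
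$$\Bigl|\frac1d\sum_jg_j'\Bigr|\le L+10\,\epsilon\sigma\cdot\frac{2L}\epsilon\le21\sigma L,\qquad\frac1{d^2}\sum_j|g'_j|^2\le25\sigma^2\cdot\frac{2L}{d\epsilon}\le50\sigma^2L^2.$$

The eigenvalues of $B$ are $(1+we_j)g'_j=((1+c)g_j'-1)/c$. Since $c\ge\frac12$ and $|1+we_j|\le2$, it follows that
$$|\operatorname{tr}B|\le65\sigma L,\qquad d^{-2}\operatorname{Tr}B^\dagger B\le200\sigma^2L^2.$$

Let $\hat f=f/\|f\|$. We apply the Cauchy–Schwarz inequality for each $x$, and then Fact 2.3 to the matrices $|\hat f\rangle\langle\hat f|$ and $B$:
$$\mathbb E_C\sum_x|\langle x|C|\hat f\rangle|^2\,|\langle x|CBC^\dagger|x\rangle|\le d\cdot\sqrt{\frac2{d^2}}\cdot\sqrt{65^2+200}\ \sigma L\le100\sigma L.$$
The claim follows from (3) and $1-c\le\gamma$. ∎

## Appendix B: Proof of Theorem 5.1

We may assume $\delta\le\frac18$. We achieve distance $8\delta$, which suffices after rescaling $\delta$. All implicit constants may depend on $\delta$.

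### B.1 An ideal sequence of measurements

Let $J=\lfloor\sqrt t\rfloor$, and define
$$M_j=2^{t-j^2},\qquad\delta_j=\frac\delta{(j+1)^2},\qquad N_j=\frac{2^{2j+4}}{\delta_{j+1}},\qquad\rho_j=\frac{\delta_j}{N_j}.$$
Note that $\sum_j\delta_j\le2\delta$.

For $j=J,J-1,\dots,0$, measure $\psi$ with the Kraus operators $p_{M_j,b}(U)$ of (1), and call the outcome $b_j$. All these operators are functions of $U$. The outcomes can thus be generated by drawing $\theta\sim\mu$, and then drawing the $b_j$ independently with probabilities $|p_{M_j,b}(e^{i\theta})|^2$. In particular, $b_0$ has the textbook distribution.

Let $\tau_j=10/(\delta_jM_j)$. From $|p_{M,b}(e^{i\theta})|\le\pi/(M|\theta-b|)$ we get
$$\Pr[|b_j-\theta|>\tau_j]\le2\sum_{k\ge0}\frac{\pi^2}{(M_j\tau_j+2\pi k)^2}\le\frac{10}{M_j\tau_j}=\delta_j.$$

At level $J$, call all $M_J\le2^{2J}$ outcomes *candidates*. At level $j<J$, the candidates are the outcomes within $2\tau_{j+1}$ of $b_{j+1}$. There are at most $4\tau_{j+1}M_j/(2\pi)+1\le N_j$ of them. Since $\tau_j\le\tau_{j+1}$, all outcomes are candidates except with probability $\sum_j\delta_j$.

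A history $h=(b_J,\dots,b_j)$ is *good* if each of its entries $b_i$ is a candidate and has probability at least $\rho_i$ given the earlier entries. At level $i$, the candidates below this threshold have total conditional probability at most $N_i\rho_i=\delta_i$. The complete history is therefore good with probability at least $1-4\delta$.

We write $\psi_h$ for the normalized state after history $h$. The empty history has level $J+1$.

### B.2 Rebuilding the state after a history

Let $V_{j,b}$ be the circuit of Fact 2.1 for $p_{M_j,b}$, and let $\Pi$ project the ancilla onto $|0\rangle$. Put $\xi_0=1$ and $\xi_{j+1}=\xi_j\delta_j\rho_j/4$.

We define circuits $A_h$ on $n+1$ qubits. For the empty history, let $A_h=1\otimes A$. For $h$ of level $j+1$, let $A_{hb}$ be the circuit of Fact 2.2 with $W=V_{j,b}A_h$, $\alpha=\sqrt{\rho_j}/2$ and $\xi=\xi_j/2$. Its phase gates need no further ancillas.

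**Lemma B.1.** If $h$ is a good history of level $j$, then $A_h|0^{n+1}\rangle$ is within $\xi_j$ of $|0\rangle|\psi_h\rangle$, up to a global phase.

*Proof.* The claim is exact for the empty history. Suppose that $h$ has level $j+1$ and that $hb$ is good. By induction, $\Pi V_{j,b}A_h|0^{n+1}\rangle$ is within $\xi_{j+1}$ of $|0\rangle\,p_{M_j,b}(U)\psi_h$, up to a phase.

The latter vector has norm at least $\sqrt{\rho_j}$, so the former has norm at least $\sqrt{\rho_j}/2$. Their normalizations differ by at most $2\xi_{j+1}/\sqrt{\rho_j}\le\xi_j/2$. Fact 2.2 adds an error of at most $\xi_j/2$. ∎

### B.3 Sampling the next outcome

Given a history $h$ of level $j+1$, the QuNet makes up to
$$n_j=\lceil(2N_j/\rho_j)\ln(1/\delta_j)\rceil$$
trials. In each trial it picks a uniformly random candidate $b$, runs $V_{j,b}A_h$ on $|0^{n+1}\rangle$, and measures all qubits. It sets $b_j=b$ at the first trial in which the ancilla reads 0. If no trial does, it stops with an arbitrary output. After level 0, it outputs $b_0$.

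Suppose that $h$ is good. Let $p_b$ be the ideal conditional probability of $b$, and let $p_b'$ be the probability that a trial with candidate $b$ succeeds. By Lemma B.1,
$$|p_b'-p_b|\le2\xi_{j+1}\le\delta_j\rho_j/2.$$
The sum of the $p'_b$ over all candidates is thus at most $1+\delta_j/2$.

If $hb$ is good, then $p_b'\ge(1-\delta_j/2)p_b\ge\rho_j/2$. Each trial then succeeds with probability at least $\rho_j/(2N_j)$, so some trial succeeds with probability at least $1-\delta_j$. Hence $b$ is selected with probability at least
$$(1-\delta_j)\,\frac{1-\delta_j/2}{1+\delta_j/2}\,p_b\ \ge\ (1-2\delta_j)\,p_b.$$

It follows that every good complete history is produced with at least $1-4\delta$ times its ideal probability. The good histories have ideal probability at least $1-4\delta$, so the total variation distance is at most $8\delta$.

### B.4 Cost analysis

We have $\rho_j^{-1/2}=O(2^j(j+2)^2)$ and $\log(2/\xi_j)=O((j+1)^2)$. The amplification at level $j$ therefore uses $W^{\pm1}$ at most $K_j$ times, for some $K_j\ge1$ with $K_j=O(2^j(j+2)^4)$. Consequently,
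$$\prod_{k=0}^iK_k\le2^{\,i^2/2+O((i+1)\log(i+2))}. \tag{8}$$

Let $Q_j$ be the number of queries in a circuit $A_h$ of level $j$. Then $Q_{J+1}=0$ and $Q_j\le K_j(Q_{j+1}+M_j)$. By (8),
$$Q_{j+1}+M_j\le\sum_{i\ge j}M_i\prod_{k=0}^iK_k\le2^t\sum_{i\ge j}2^{-i^2/2+O((i+1)\log(i+2))}.$$
Since $n_j=2^{O(j+1)}$, the total number of queries is at most
$$\sum_{j=0}^Jn_j(Q_{j+1}+M_j)\le2^t\sum_{i\ge0}2^{-i^2/2+O((i+1)\log(i+2))}=O(2^t).$$

Finally, there are $\sum_jn_j=2^{O(\sqrt t)}$ runs. By (8) with $i=J$, each calls $A^{\pm1}$ at most $2^{t/2+O(\sqrt t\log t)}$ times. These bounds hold for all histories, good or not. ∎
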